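# Semidefinite duals in robust vector optimization with ellipsoidal uncertainty: existence for two objectives, failure for four

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study uncertain linear vector problems with one ellipsoidal uncertainty set shared by the objectives and a polyhedral ordering cone. Primal worst equals dual best for these problems. We ask whether the common value is that of a semidefinite program, as it is for one objective. The answer depends on the dimension $r$ of the outcome ellipsoid of the decision being tested. For $r\le 2$ we give an exact semidefinite formulation. For $r\ge4$, if the decision can vary all the coefficients of the ellipsoid, no semidefinite dual of any size recognizes robust efficiency for all feasible polytopes. Under the same assumption, for three objectives with the Pareto order and $r=3$, we exclude sum-of-squares certificates of bounded degree. General semidefinite duals remain open for $r=3$.

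**Keywords:** robust vector optimization; set optimization; Lagrangian duality; ellipsoidal uncertainty; spectrahedral shadows.

## 1 Introduction

For uncertain scalar convex programs, Beck and Ben-Tal [1] identified the robust optimal value with the best value attainable in the uncertain dual. Caprari, Cerboni Baiardi and Molho [7] carried this principle to vector problems whose outcome sets are compared by the upper set order of [10]. Their strong duality theorem requires each outcome set to contain a nadir point, that is, an outcome worse than all the others. They observe that correlated uncertainty, as in the portfolio model of [13], usually violates this requirement, and they propose to weaken it.

The basic model of correlated uncertainty is a linear objective with an ellipsoidal uncertainty set. With one objective, its robust counterpart is a second-order cone program [2]. With several objectives, each decision produces an ellipsoid of outcomes, which has no nadir point as soon as its dimension is at least two. Since these sets are convex, equality of primal worst and dual best still follows from the minimax theorem. The difficulty is to write the dual as a finite conic program. Existing approaches replace the outcome set by its objective-wise worst case [13], use nonlinear scalarizations [5], or pass to a hierarchy of semi-infinite problems [11].

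We determine when a semidefinite dual exists, except in one dimension. Let the ordering cone be polyhedral, and let $r$ be the dimension of the outcome ellipsoid of a decision $x_0$ whose efficiency is to be tested.

- If $r\le2$, primal worst and dual best are the values of an explicit semidefinite program and of its conic dual (Theorem 4.1). This covers all problems with two objectives or with two uncertain factors.
- If $r\ge4$ and the map from decisions to the coefficients of the ellipsoid is onto, there is no semidefinite dual at $x_0$ (Theorem 5.4). The dual may have any size and may depend on the cone, the objective and $x_0$. It only has to decide efficiency correctly for every feasible polytope.
- For three objectives with the Pareto order, $r=3$ and the same surjectivity assumption, no fixed level of the sum-of-squares hierarchy certifies all improvements on $x_0$ (Theorem 5.7).

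The second statement is the main result. Its closest antecedents are Scheiderer's examples of convex semialgebraic sets without a semidefinite representation [19], and the theorem of Bodirsky, Kummer and Thom [4] that copositive matrices of order at least five have none. Dominance between concentric ellipsoids is a copositivity condition, so [4] suggests a failure at five objectives. Copositivity of order four, however, is semidefinite representable [9]. The failure at four therefore needs a different obstruction, which we obtain from the interaction between the centre and the shape of the ellipsoid.

Section 2 collects the tools. Section 3 defines the primal and the dual. Sections 4 and 5 contain the positive and negative results. Section 6 applies them to supplier selection, and Section 7 states what remains open.

## 2 Preliminary notions

Throughout, $K\subset\mathbb R^p$ is a pointed, solid, polyhedral convex cone, $K^+$ is its dual cone, and $e\in\operatorname{int}K$ is fixed. Norms are Euclidean.

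**Definition 2.1.** For $E,E'\subset\mathbb R^p$, write $E\preccurlyeq_K E'$ if $E\subseteq E'-K$, and $E\prec_K E'$ if $E\subseteq E'-\operatorname{int}K$.

For nonempty compact convex sets, these relations are equivalent to the weak and the strict inequality, respectively, between the support functions on $K^+\setminus\{0\}$.

**Definition 2.2.** A *spectrahedral shadow* is a set $\{x:\ M(x,u)\succeq0\text{ for some }u\}$, where $M$ is an affine map into symmetric matrices.

This class contains open half-lines and is closed under affine images, affine preimages and finite intersections. The dual cone of a spectrahedral shadow is again one [15].

If $\mathcal G$ is a linear space of real functions, $\Sigma\mathcal G$ denotes the cone of finite sums of squares of its elements. The next lemma is a form of the factorization criterion of [16], [19] and [12].

**Lemma 2.3.** Let $\mathcal U$ be a nonempty spectrahedral shadow, and let $(\ell_w)_{w\in\Omega}$ be a semialgebraic family of affine functions that are nonnegative on $\mathcal U$. There is a finite-dimensional space $\mathcal G$ of semialgebraic functions on $\Omega$ such that, for every $x\in\mathcal U$, the function $w\mapsto\ell_w(x)$ belongs to $\Sigma\mathcal G$.

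*Proof.* Represent $\mathcal U$ as in Definition 2.2, and let $\mathcal A$ be the affine hull of $\{(x,u):M(x,u)\succeq0\}$. The kernel of $M$ at a relative interior point of this set is contained in its kernel at every point of $\mathcal A$. After removing this kernel, we may assume that $M$ is positive definite somewhere on $\mathcal A$.

Semidefinite duality now gives $B(w)\succeq0$ and $\beta(w)\ge0$ such that
$$\ell_w(x)=\operatorname{tr}\big(B(w)M(x,u)\big)+\beta(w)\qquad\text{on }\mathcal A.$$
They can be chosen semialgebraically in $w$ [3]. If $M(x,u)\succeq0$, the trace is the sum of the squared entries of $B(w)^{1/2}M(x,u)^{1/2}$. Hence we may take for $\mathcal G$ the span of $\sqrt\beta$ and the entries of $B^{1/2}$. ∎

**Lemma 2.4.** Let the vectors of functions $g^k=(g^k_1,\dots,g^k_m)$ converge pointwise to a vector $g$ with linearly independent components. Let $h_k\in\Sigma\operatorname{span}(g^k_1,\dots,g^k_m)$ be a pointwise bounded sequence. Then a subsequence converges pointwise to an element of $\Sigma\operatorname{span}(g_1,\dots,g_m)$.

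*Proof.* Write $h_k=(g^k)^{\top}B_kg^k$ with $B_k\succeq0$. Choose points $\omega_1,\dots,\omega_m$ at which the vectors $g(\omega_i)$ are independent. The matrices $\sum_i g^k(\omega_i)g^k(\omega_i)^\top$ have a positive definite limit, and $\sum_i h_k(\omega_i)$ is bounded. Thus $(B_k)$ is bounded and has a convergent subsequence. ∎

The following reduction to monomials is modelled on the passage to powers of the variables in [4].

**Lemma 2.5.** Consider finitely many finite-dimensional spaces of semialgebraic functions, defined on
$$\{(t,y,z):\ 0<t<\eta,\ \ 0<y<\eta t,\ \ 0<z<\eta y\}$$
for some $\eta>0$. There are $0<\alpha<\beta<\gamma$ and a subset $\Omega$ of this domain with the following properties.

i) For every $(t,y,z)\in(0,\infty)^3$, the point $(\varepsilon^\alpha t,\varepsilon^\beta y,\varepsilon^\gamma z)$ lies in $\Omega$ for all small $\varepsilon>0$.

ii) Each space, restricted to $\Omega$, has a basis $(g_i)$ for which there are real numbers $\theta_i$ with
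$$\lim_{\varepsilon\downarrow0}\varepsilon^{-\theta_i}g_i(\varepsilon^\alpha t,\varepsilon^\beta y,\varepsilon^\gamma z)=t^{a_i}y^{b_i}z^{c_i}$$
on $(0,\infty)^3$, where the triples $(a_i,b_i,c_i)$ are rational and distinct.

The analogous statement holds in two variables.

*Proof.* Fix finitely many functions spanning the spaces. Outside the zero set of a nonzero polynomial $D(t,y,z)$, each of them, say $g$, is continuous and is a root of a polynomial $P_g(t,y,z,\cdot)$ with nonzero discriminant [3]. Substitute
$$t=s_1,\qquad y=t^Ns_2,\qquad z=y^Ns_3 .$$
If $N\ge2$ exceeds the degree of a nonzero polynomial in $(t,y,z)$, that polynomial becomes a monomial in $s$ times a factor that does not vanish at $s=0$. Choose $N$ so that this holds for $D$ and for the leading coefficients and discriminants of all the $P_g$.

We use the Abhyankar–Jung theorem [17]: if a monic polynomial has analytic coefficients and its discriminant is a monomial times a unit, then its roots are convergent power series in $s_1^{1/k},s_2^{1/k},s_3^{1/k}$ for some $k$. Apply it to $g$ multiplied by the leading coefficient of $P_g$. By continuity, on a small cube $(0,\eta')^3$ each $g$ is a monomial, with possibly negative exponents, times one such series. Let $\Omega$ be the image of this cube.

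Give $s_1,s_2,s_3$ positive weights $\omega_1,\omega_2,\omega_3$ that are linearly independent over $\mathbb Q$. Each nonzero series then has a unique monomial of least weight. By Gaussian elimination, each space has a basis whose least monomials are distinct and have coefficient one. Substituting $\varepsilon^{\omega_j}s_j$ for $s_j$ proves the claim, with $\alpha=\omega_1$, $\beta=N\alpha+\omega_2$ and $\gamma=N\beta+\omega_3$. The proof in two variables is the same. ∎

## 3 Robust counterpart and optimistic dual

Consider the uncertain objective
$$f(x,v)=c(x)+A(x)v,\qquad x\in\mathbb R^n,\quad v\in\mathbb R^d,\quad\|v\|\le1,$$
where $c(x)\in\mathbb R^p$ and $A(x)\in\mathbb R^{p\times d}$ are affine in $x$. Its outcome set is $F(x)=\{f(x,v):\|v\|\le1\}$. Fix a decision $x_0$ and put
$$c_0=c(x_0),\qquad A_0=A(x_0),\qquad r=\operatorname{rank}A_0,\qquad\tau(w)=\|A_0^\top w\|.$$
If $F(x_0)$ has a nadir point, then $\tau$ is linear on the solid cone $K^+$. Thus the assumption of [7] forces $r\le1$.

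**Definition 3.1.** A decision $x$ *improves on* $x_0$ if $F(x)\prec_K F(x_0)$. The decision $x_0$ is *robust weakly efficient* in a set $X\ni x_0$ if no element of $X$ improves on it.

For the compact values considered here, this is the solution concept of [7]. Define
$$\varphi(x)=\min\{\theta\in\mathbb R:\ F(x)\preccurlyeq_K F(x_0)+\theta e\},\qquad \ell_{w,v}(x)=\langle w,f(x,v)-c_0\rangle-\tau(w),$$
and let $\mathcal L$ be the convex hull of the affine functions $\ell_{w,v}$ with $w\in K^+$, $\langle w,e\rangle=1$ and $\|v\|\le1$. The following identity is a standard consequence of the minimax theorem.

**Proposition 3.2.** If $X=\{x:Gx\le b\}$ is a polytope containing $x_0$, then
$$\min_{x\in X}\varphi(x)=\max_{\ell\in\mathcal L}\min_{x\in X}\ell(x)=\max\{\ell(0)-\langle b,\lambda\rangle:\ \ell\in\mathcal L,\ \lambda\ge0,\ \nabla\ell+G^\top\lambda=0\}.\tag{1}$$
The common value is zero if and only if $x_0$ is robust weakly efficient in $X$.

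*Proof.* The relation $F(x)\preccurlyeq_K F(x_0)$ means
$$\langle w,c(x)-c_0\rangle+\|A(x)^\top w\|\le\tau(w)\qquad\text{for all }w\in K^+.\tag{2}$$
Applying this after a shift by $\theta e$ gives $\varphi=\max_{\ell\in\mathcal L}\ell$. The set $\mathcal L$ is compact and convex, so (1) follows from the minimax theorem and linear programming duality. Finally, $\varphi(x_0)=0$, and $x$ improves on $x_0$ exactly when $\varphi(x)<0$. ∎

The left side of (1) is the primal worst. On the right side the dual player chooses weights, scenarios and multipliers. For $p=1$ this is the optimistic dual of [1], in the convex form used in [14]. It becomes a semidefinite program if $\mathcal L$ can be replaced by a spectrahedral shadow. We ask for less: the replacement need only preserve the decision about efficiency.

**Definition 3.3.** A *semidefinite dual at $x_0$* is a spectrahedral shadow $\mathcal S$ in the space of affine functions on $\mathbb R^n$ such that, for every polytope $X\ni x_0$,
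$$x_0\text{ is robust weakly efficient in }X\iff\sup_{\ell\in\mathcal S}\min_{x\in X}\ell(x)\ge0 .$$

The set $\mathcal S$ may depend in any way on $K$, $f$ and $x_0$.

Call a face of $K^+$ *regular* if $A_0^\top$ is injective on its linear span.

**Lemma 3.4.** Every $w\in K^+$ is the sum of a vector in $K^+\cap\ker A_0^\top$ and a convex combination of vectors $w^i$ that lie in regular faces and satisfy $A_0^\top w^i=A_0^\top w$. The largest dimension of a regular face is $r$.

*Proof.* The pointed polyhedron $\{w'\in K^+:A_0^\top w'=A_0^\top w\}$ is the sum of the convex hull of its vertices and the cone $K^+\cap\ker A_0^\top$. The smallest face of $K^+$ containing a vertex is regular, since otherwise the vertex could be moved in two opposite directions within the polyhedron. This proves the first assertion.

Consequently, the $r$-dimensional cone $A_0^\top K^+$ is the union of the images of finitely many regular faces. One of these has dimension $r$, and none can have larger dimension. ∎

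## 4 Outcome ellipsoids of dimension at most two

For $w\in\mathbb R^p$ and $\sigma\in\mathbb R$, define the matrix
$$Z(w,\sigma)=\begin{pmatrix}\mu& w^\top A(x)\\ A(x)^\top w&\mu I_d\end{pmatrix},\qquad \mu=\sigma+\langle w,c_0+\theta e-c(x)\rangle .$$
It is linear in $(w,\sigma)$ and affine in $(x,\theta)$.

**Theorem 4.1.** Let $r\le2$. Then $\varphi(x)\le\theta$ if and only if the following conditions hold.

i) $Z(w,\tau(w))\succeq0$ for one generator $w$ of each extreme ray of $K^+$ and of $K^+\cap\ker A_0^\top$.

ii) For each regular two-dimensional face, with generators $w^1,w^2$ normalized by $\tau(w^1)=\tau(w^2)=1$ and with $\kappa=\tau(w^1+w^2)$, there is a matrix $N$ such that
$$\begin{pmatrix}Z(w^1,1)&N\\N^\top&Z(w^2,1)\end{pmatrix}\succeq0,\qquad Z\Big(\frac{2(w^1+w^2)}{\kappa},\kappa\Big)\succeq N+N^\top.\tag{3}$$

In particular, the common value in (1) is the value of a semidefinite program and of its conic dual, and a semidefinite dual at $x_0$ exists.

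*Proof.* By (2), $\varphi(x)\le\theta$ means that $Z(w,\tau(w))\succeq0$ for all $w\in K^+$. By Lemma 3.4, it suffices to impose this on $K^+\cap\ker A_0^\top$ and on the regular faces, which have dimension at most two. Condition i) treats the kernel and the rays.

On a regular two-dimensional face, consider
$$w(s)=w^1+\frac{2s}{\kappa}(w^1+w^2)+s^2w^2,\qquad s\ge0.$$
This curve meets every ray of the face except the limiting ray through $w^2$. Since $\tau(aw^1+bw^2)^2=(a-b)^2+\kappa^2ab$, substitution gives
$$\tau(w(s))=1+\kappa s+s^2.$$
The condition on the face is therefore
$$M(s)=M_0+sM_1+s^2M_2\succeq0\qquad\text{for all }s\ge0,$$
where $M_0=Z(w^1,1)$, $M_2=Z(w^2,1)$ and $M_1=Z(2(w^1+w^2)/\kappa,\kappa)$.

Condition (3) implies this: multiply its first matrix by $(I,sI)$ on the left and by the transpose on the right, and add $s(M_1-N-N^\top)$. Conversely, a real univariate matrix polynomial that is positive semidefinite everywhere has a factorization $P^\top P$ with $P$ a real matrix polynomial [8]. Write $M(u^2)=P(u)^\top P(u)$, where $P(u)=P_0+uP_1+u^2P_2$. Averaging over $\pm u$ gives
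$$M(s)=(P_0+sP_2)^\top(P_0+sP_2)+sP_1^\top P_1,$$
so (3) holds with $N=P_0^\top P_2$.

Thus the primal worst is the minimum of $\theta$ subject to $Gx\le b$, i) and ii). The matrix inequalities are strict for $N=0$ and large $\theta$, so the conic dual has the same value.

Finally, the epigraph of $\varphi$ is a spectrahedral shadow. By duality, so is the set $\mathcal S$ of affine minorants of $\varphi$. Since $\mathcal S\supseteq\mathcal L$, Proposition 3.2 shows that it satisfies Definition 3.3. ∎

## 5 Outcome ellipsoids of higher dimension

The negative results use the following assumption.

**Assumption 5.1.** The affine map $x\mapsto(c(x),A(x))$ is onto $\mathbb R^p\times\mathbb R^{p\times d}$.

It holds for generic data when $n\ge p(d+1)$.

For a regular face $W$, let $\mathcal P(W)$ be the set of functions $w\mapsto Q(w,\tau(w))$ that are positive on $W\setminus\{0\}$, where $Q$ is a quadratic form in $p+1$ variables. For a decision $x$, put
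$$q_x(w)=\tau(w)\langle w,c_0-c(x)\rangle+w^\top(A_0-A(x))A_0^\top w,\qquad w\in W\setminus\{0\}.\tag{4}$$
This function is affine in $x$, and $q_{x_0}=0$. It equals $-\tau(w)\ell_{w,v}(x)$ for $v=A_0^\top w/\tau(w)$. Hence $q_x>0$ whenever $x$ improves on $x_0$. The converse holds in the following sense.

**Lemma 5.2.** Under Assumption 5.1, every $q\in\mathcal P(W)$ is a positive multiple of $q_x$ for some $x$ that improves on $x_0$.

*Proof.* The function $\tau^2$ is a quadratic form, and $A_0^\top$ is injective on the span of $W$. Hence
$$q(w)=\tau(w)\langle w,c'\rangle+w^\top A'A_0^\top w\qquad\text{on }W$$
for some $c'$ and $A'$. Choose $k\in K$ with $W=K^+\cap k^\perp$. For $\eta,N>0$, choose $x$ with
$$c(x)=c_0-\eta c'-Nk,\qquad A(x)=A_0-\eta A'.$$
Then $q_x=\eta q$ on $W$.

Consider the left side of (2) minus its right side on the compact base $\{w\in K^+:\langle w,e\rangle=1\}$. On $W$ it equals $-\eta q(w)/\tau(w)+O(\eta^2)$ uniformly, so it is negative there for a small fixed $\eta$. For all $N\ge0$, it remains negative on a fixed neighbourhood of this part of the base. Outside that neighbourhood, $\langle w,k\rangle$ has a positive lower bound. For large $N$, inequality (2) is therefore strict on the whole base. ∎

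The next proposition is the core of the paper.

**Proposition 5.3.** Let $W$ be a regular face of dimension four. There is no finite-dimensional space $\mathcal G$ of semialgebraic functions on $W\setminus\{0\}$ with $\mathcal P(W)\subseteq\Sigma\mathcal G$.

*Proof.* Suppose that $\mathcal G$ exists. In Steps 1–3 we magnify a corner of $W$ and replace $\mathcal G$ by monomials. In Steps 4–6 we show that these monomials cannot represent $t^3(1-t)$ on a certain surface.

*Step 1. Coordinates.* Take faces $\{0\}=W_0\subset W_1\subset\dots\subset W_4=W$ with $\dim W_i=i$. For $i=0,\dots,3$, choose a linear form $w_i$ that is nonnegative on $W$, vanishes on $W_i$ and does not vanish identically on $W_{i+1}$. These forms are coordinates on the span of $W$. Normalize $w_0$ so that $e_0=(1,0,0,0)\in W_1$ satisfies $\tau(e_0)=1$.

If a nonzero linear form is nonnegative on $W$, its first nonzero coefficient is positive, as one sees by restricting it to the corresponding $W_{i+1}$. Applying this to the facet inequalities shows that $(1,t,y,z)\in W$ whenever $t$, $y/t$ and $z/y$ are positive and small enough.

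Apply Lemma 2.5 to the functions $g(1,t,y,z)$, $g\in\mathcal G$, and let $\alpha<\beta<\gamma$ be the resulting weights.

*Step 2. Magnification.* Put
$$\lambda(w)=\langle A_0^\top e_0,A_0^\top w\rangle=w_0+\lambda_1w_1+\lambda_2w_2+\lambda_3w_3,\qquad\rho=\tau-\lambda .$$
By the Cauchy–Schwarz inequality, $\rho\ge0$. Moreover,
$$\rho(\rho+2\lambda)=\tau^2-\lambda^2=S(w_1,w_2,w_3),\tag{5}$$
where $S$ is a positive definite quadratic form. Let $\kappa=S(1,0,0)/2$, and define
$$\xi^\varepsilon(w)=(\xi_0,\dots,\xi_4)=\big(w_0,\ \varepsilon^{-\alpha}w_1,\ \kappa^{-1}\varepsilon^{-2\alpha}\rho,\ \varepsilon^{-\beta}w_2,\ \varepsilon^{-\gamma}w_3\big).$$
This vector is linear in $(w,\tau)$. It is nonnegative and nonzero on $W\setminus\{0\}$. Dividing (5) by $2\kappa\varepsilon^{2\alpha}$ gives
$$\xi_2\Big(\xi_0+\tfrac\kappa2\varepsilon^{2\alpha}\xi_2+\lambda_1\varepsilon^\alpha\xi_1+\lambda_2\varepsilon^\beta\xi_3+\lambda_3\varepsilon^\gamma\xi_4\Big)=\frac{S(\xi_1,\varepsilon^{\beta-\alpha}\xi_3,\varepsilon^{\gamma-\alpha}\xi_4)}{2\kappa}.$$
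The coefficients of this equation converge to those of $\xi_0\xi_2=\xi_1^2$. Thus, as $\varepsilon\downarrow0$, every limit of unit vectors $\xi^\varepsilon(w)/\|\xi^\varepsilon(w)\|$, with $w\in W\setminus\{0\}$ allowed to vary, belongs to
$$\Xi=\{\xi\in\mathbb R^5_+:\ \xi_0\xi_2=\xi_1^2\}.$$
By compactness, if a quadratic form $P$ is positive on $\Xi\setminus\{0\}$, then $P\circ\xi^\varepsilon\in\mathcal P(W)$ for all small $\varepsilon$. Equation (5) also gives
$$\xi^\varepsilon(1,\varepsilon^\alpha t,\varepsilon^\beta y,\varepsilon^\gamma z)\longrightarrow(1,t,t^2,y,z)\qquad(t,y,z>0).\tag{6}$$

*Step 3. Monomials.* For such a form $P$, we have $P\circ\xi^\varepsilon\in\Sigma\mathcal G$ for all small $\varepsilon$. Evaluate at the points in (6), and apply Lemma 2.4 to the rescaled basis from Lemma 2.5. We find that $P(1,t,t^2,y,z)$ is a sum of squares on $(0,\infty)^3$ of linear combinations of finitely many monomials $t^ay^bz^c$. Their exponents are rational and do not depend on $P$.

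In a sum of squares, every function being squared has its exponents in one half of the Newton polytope of the sum [18]. This remains true for rational exponents, by clearing denominators. We may therefore retain only exponents satisfying
$$a,b,c\ge0,\qquad a+2b+2c\le2.\tag{7}$$
Let $\mathcal M$ be the span of the retained monomials.

*Step 4. Restriction to a surface.* For $\delta>0$, consider
$$P_\delta(\xi)=\xi_2(\xi_1-\xi_2)+\delta\xi_0^2+N(\xi_2+\xi_3+\xi_4-\xi_0)^2.\tag{8}$$
If the last square vanishes at $\xi\in\Xi\setminus\{0\}$, then $\xi_0>0$ and $\xi_0\ge\xi_2$, so $\xi_1=\sqrt{\xi_0\xi_2}\ge\xi_2$. The sum of the first two terms is then positive. By compactness, $P_\delta$ is positive on $\Xi\setminus\{0\}$ for a suitable $N=N(\delta)$.

Restrict its representation from Step 3 to the surface
$$y=(1-t^2)s,\qquad z=(1-t^2)(1-s),\qquad 0<t,s<1 .\tag{9}$$
There $P_\delta(1,t,t^2,y,z)=t^3(1-t)+\delta$. Let $\delta\downarrow0$ and apply Lemma 2.4 to a basis of the restriction of $\mathcal M$. We obtain finitely many $g_i\in\mathcal M$ with
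$$\sum_i g_i^2=t^3(1-t)\qquad\text{on the surface (9).}\tag{10}$$

*Step 5. The end $t=0$.* Let $g$ be one of the $g_i$, and write $g=\sum_at^a\phi_a(y,z)$. By (7), $\phi_a$ has nonnegative exponents and total degree at most $1-a/2$.

Fix $s$. As $t\downarrow0$ on the surface, $\phi_a(y,z)=\phi_a(s,1-s)+O(t^2)$, while (10) gives $g=O(t^{3/2})$. Comparing powers of $t$ yields
$$\phi_a(s,1-s)=0\qquad(a<3/2,\ \ 0<s<1).$$
Let $k$ be a common denominator of all the exponents. For $a<3/2$, the polynomial $\phi_a(Y^k,Z^k)$ vanishes on an arc of the irreducible Fermat curve $Y^k+Z^k=1$. It is therefore divisible by $Y^k+Z^k-1$. Its degree is at most $k(1-a/2)$. Consequently,
$$\phi_a=0\quad(0<a<3/2),\qquad \phi_0=\mathrm{const}\cdot(y+z-1).$$
On the surface, $y+z-1=-t^2$. Hence $g$ agrees there with a linear combination of monomials having $a\ge3/2$ and, by (7), $b+c\le1/4$.

*Step 6. The end $t=1$.* Fix $s$ again. By Step 5, as $t\uparrow1$,
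$$g=\sum_{0\le\nu\le1/4}\psi_\nu(s)(1-t^2)^\nu+O(1-t),$$
where the sum is finite. By (10), $g=O((1-t)^{1/2})$, so every $\psi_\nu(s)$ vanishes. Thus $g_i=O(1-t)$ for every $i$. The left side of (10) is then $O((1-t)^2)$, a contradiction. ∎

**Theorem 5.4.** Let $K$ be any pointed solid polyhedral cone. If Assumption 5.1 holds and $r\ge4$, there is no semidefinite dual at $x_0$.

*Proof.* Suppose that $\mathcal S$ is one, and put $\psi=\sup_{\ell\in\mathcal S}\ell$. The epigraph of $\psi$ is an affine section of the dual cone of $\{1\}\times\mathcal S$, up to a linear change of coordinates. Thus it is a spectrahedral shadow, and so is
$$\mathcal U=\{x:\psi(x)<0\}.$$
Since $X$ is compact, the minimax theorem gives $\sup_{\ell\in\mathcal S}\min_X\ell=\min_X\psi$. Definition 3.3 therefore says that, for every polytope $X\ni x_0$,
$$X\text{ contains a decision improving on }x_0\iff X\cap\mathcal U\ne\emptyset.\tag{11}$$
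Taking $X=\{x_0\}$ shows that $x_0\notin\mathcal U$.

By Lemma 3.4 there is a regular face $W$ of dimension four. Let $x\in\mathcal U$. By (11), the segment $[x_0,x]$ contains an improving decision $x'$. The function $q_x$ is a positive multiple of $q_{x'}$, so it is positive on $W\setminus\{0\}$.

Conversely, let $q\in\mathcal P(W)$, and take an improving decision $x$ from Lemma 5.2. By (11), the segment $[x_0,x]$ meets $\mathcal U$ at a point $x'\ne x_0$. Then $q_{x'}$ is a positive multiple of $q$.

Apply Lemma 2.3 to $\mathcal U$ and the family $x\mapsto q_x(w)$, $w\in W\setminus\{0\}$. It gives a finite-dimensional space $\mathcal G$ of semialgebraic functions with $\mathcal P(W)\subseteq\Sigma\mathcal G$. This contradicts Proposition 5.3. ∎

**Remark 5.5.** The proof shows that no spectrahedral shadow $\mathcal U$ satisfies (11). In particular, under the same assumptions the epigraph of $\varphi$ is not a spectrahedral shadow, so the primal has no exact semidefinite formulation either. It is enough to require (11) for segments contained in an arbitrarily small box centred at $x_0$: intersect $\mathcal U$ with the box and shorten the segments.

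The movement of the centre is essential at four objectives. If $K=\mathbb R^4_+$ and $c(x)=c_0$, condition (2) says that $A_0A_0^\top-A(x)A(x)^\top$ is copositive. By [9], this matrix is then the sum of a positive semidefinite matrix and an entrywise nonnegative matrix. A Schur complement turns that condition into a semidefinite constraint.

Proposition 5.3 also limits convex formulations of trust region problems. Exact semidefinite descriptions are known for a ball with one linear cut [20], and with cuts that do not intersect inside the ball [6].

**Corollary 5.6.** The convex hull of $\{(w,ww^\top):w\in\mathbb R^4_+,\ \|w\|\le1\}$ is not a spectrahedral shadow.

*Proof.* Otherwise the same holds for its section on which the matrix has trace one. This section is the convex hull of the points with $\|w\|=1$. By duality, the polynomials of degree at most two that are nonnegative on $\{w\ge0:\|w\|=1\}$ form a spectrahedral shadow. Apply Lemma 2.3 to the evaluations at these points and homogenize. The result contradicts Proposition 5.3 with $A_0=I_4$ and $W=\mathbb R^4_+$. ∎

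### 5.1 Three objectives

Let $K=\mathbb R^3_+$ and $r=3$. Index the weights by $0,1,2$, and put $w^I=\prod_{i\in I}w_i$. A *certificate of degree $k$* for $F(x)\preccurlyeq_K F(x_0)$ is an identity
$$1+\langle w,c_0-f(x,v)\rangle=\sum_{I\subseteq\{0,1,2\}}w^I\sigma_I(w,v),\tag{12}$$
valid for $w\ge0$, $\tau(w)=1$ and $\|v\|=1$, where each $\sigma_I$ is a sum of squares of polynomials of degree at most $k$. These are the certificates sought by the sum-of-squares hierarchy with all products of the constraints.

**Theorem 5.7.** Let $K=\mathbb R^3_+$ and $r=3$, and let Assumption 5.1 hold. For every $k$, some decision improving on $x_0$ has no certificate of degree $k$.

*Proof.* Suppose that one degree suffices, and take $W=\mathbb R^3_+$. Substitute $v=A_0^\top w$ in (12), homogenize, and use Lemma 5.2. This gives $\mathcal P(W)\subseteq\sum_I\Sigma\mathcal G_I$, where
$$\mathcal G_I=\Big\{\tau\sqrt{(w/\tau)^I}\;R(w/\tau):\ R\text{ a polynomial of degree at most }k\Big\}.$$

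Repeat Steps 1–4 of Proposition 5.3 in the coordinates of the orthant, with $w_0$ rescaled and with $w_3$, $z$ and $\xi_4$ deleted. Keep the spaces $\mathcal G_I$ separate, applying Lemma 2.4 to each summand.

At $w=(1,t,y)$, the elements of $\mathcal G_I$ are $t^{i/2}y^{j/2}$ times functions analytic at the origin, where $i,j\in\{0,1\}$ depend only on $I$. Their limiting monomials therefore have exponents in $(i/2,j/2)+\mathbb Z^2$. By (7), the four possible spaces are contained in
$$\operatorname{span}(1,t,t^2,y),\qquad\sqrt t\,\operatorname{span}(1,t),\qquad\sqrt y\,\operatorname{span}(1,t),\qquad\operatorname{span}(\sqrt{ty}).$$
On the curve $y=1-t^2$, Step 4 expresses $t^3(1-t)$ as a sum of terms of the forms
$$g_2(t)^2,\qquad t\,g_1(t)^2,\qquad(1-t^2)\,\tilde g_1(t)^2,\qquad t(1-t^2)\,g_0^2,$$
where the subscripts bound the degrees of the polynomials.

Each term is at most $t^3(1-t)$ on $(0,1)$. Thus $g_2$ has a double zero at $0$ and a zero at $1$; $g_1$ vanishes at $0$ and $1$; $\tilde g_1$ has a double zero at $0$; and $g_0=0$. All the terms vanish identically, a contradiction. ∎

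## 6 Application to supplier selection with correlated criteria

The supplier selection model in [7] has three criteria, namely cost, defects and late deliveries, whose coefficients vary independently. Suppose instead that common factors $v$, with $\|v\|\le1$, affect all the criteria. Let $c^i+A^iv$ be the outcome per unit ordered from supplier $i$. Then
$$f(x,v)=\sum_{i=1}^nx_i(c^i+A^iv),\qquad K=\mathbb R^p_+ .$$

With two factors, $r\le2$ for every order plan and any number of criteria. Theorem 4.1 tests robust weak efficiency exactly, using at most one system (3) for each pair of criteria. Its matrices have orders six and three.

Now take four criteria, for instance by adding emissions, together with four factors and at least twenty suppliers. Generic data satisfy Assumption 5.1, and a generic positive order plan has $r=4$. At such a plan, Theorem 5.4 and Remark 5.5 exclude any semidefinite dual that is valid for all polytopes of nonnegative orders containing the plan.

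## 7 Conclusions

For linear vector problems with a shared ellipsoidal uncertainty set and a polyhedral order, equality of primal worst and dual best needs no nadir point. Its expression by semidefinite programs depends on the dimension of the outcome ellipsoid. Exact programs exist up to dimension two. From dimension four on, under Assumption 5.1, none can even recognize robust weak efficiency for all feasible polytopes. This concerns exact representations; it does not exclude approximations of increasing size or other algorithms.

The classification is incomplete in dimension three. Theorem 5.7 excludes polynomial multipliers of bounded degree, but we have not decided whether some other semidefinite dual exists. Proposition 5.3 does not extend directly to this case, because the Fermat curve in Step 5 requires two variables transverse to $t$.
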